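\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\calA}{{\cal A}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{A Short Proof of the Chain Rule for Lempel-Ziv Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav established a chain rule for the Lempel-Ziv (LZ78) complexity of a pair
of finite individual sequences. It bounds the joint complexity, averaged over
blocks of one length, from above and from below by the sum of the marginal and
conditional complexities, averaged over blocks of another length. The bounds
involve redundancy terms that are small when the lengths are large and
suitably separated. We give a short, self-contained proof, with explicit
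redundancy terms, for all finite alphabets of at least two letters. The proof
uses neither empirical entropies nor finite-state encoders, only counting and
the inequality of arithmetic and geometric means. In the range of parameters
where the bounds are informative, it also removes several redundancy terms.
\end{abstract}

\section{Introduction}

In the individual-sequence theory of Ziv and Lempel \cite{ZL78}, the
information content of a string is measured by $c\log c$, where $c$ is the
number of phrases in its incremental parsing. Ziv \cite{Ziv85} later defined a
conditional version of this LZ complexity, whose role in coding with side
information was developed in \cite{M00} and \cite{UK03}. These quantities
replace entropy and conditional entropy, so one would like the joint complexity
of two strings to split into a marginal part and a conditional part. Such a
decomposition is needed in Slepian-Wolf coding \cite{MSW} and in successive
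refinement \cite{MSR} of individual sequences.

Merhav obtained an asymptotic decomposition in \cite{MSW}, and then one for
finite sequences in \cite[Theorem 3]{M25}, where the two sides are averaged
over blocks of different lengths. His proof passes through the empirical
entropy of a third, intermediate block length. The complexity of short blocks
is bounded below by this entropy, using the LZ coding theorem and a generalized
Kraft inequality for finite-state encoders. The complexity of long blocks is
bounded above by it, using the converse theorem of \cite{ZL78}. Both steps are
repeated with side information, and the chain rule of entropy joins the results.

We show that the intermediate level is unnecessary. The complexity of a short
block already defines a probability distribution $P$ on short blocks, and the
complexity of long blocks is essentially at most the average of $-\log P$,
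whatever $P$ is. The chain rule then comes from the identity
$P(u,v)=P(u)P(v|u)$. No lower bound in terms of entropy is needed, and the
classical coding theorems can be replaced by two short lemmas, which we prove
in full.

These lemmas adapt known ideas. Lemma \ref{kraft} is a counting form of the
code-length bounds of \cite{ZL78} and \cite{Ziv85}. Lemma \ref{ziv} is a block
version of Ziv's inequality (see \cite{PWZ92}, \cite[Section 13.5]{CT06} and,
for the conditional case, \cite{UK03}); its counterparts for empirical
distributions appear in \cite{M00}, \cite{MSW} and \cite{M25}. Distributions
defined by LZ code lengths are used in universal random coding (see \cite{M26}
and its references). Factoring a universal distribution is a standard way to
prove the chain rule for Kolmogorov complexity \cite{LV08}, and a similar
combination of counting with cutting into blocks is used for finite-state
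dimension in \cite{KS}. Our contribution is the direct route from these ideas
to the theorem of \cite{M25}.

Section \ref{nb} fixes notation, and Section \ref{bounds} proves the two
lemmas. Section \ref{chain} proves the chain rule and compares it with the
formulation in \cite{M25}.

\section{Notation Conventions and Background}
\label{nb}

\subsection{Notation Conventions}

The finite alphabets $\calX$ and $\calY$ have sizes $\alpha\ge2$ and
$\beta\ge2$, and $\gamma=\alpha\beta$. Logarithms are binary, $\lambda$ is the
empty string, and AM--GM stands for the inequality of arithmetic and geometric
means. A pair $(u,v)\in\calX^d\times\calY^d$ is also regarded as a string of
length $d$ over $\calX\times\calY$. To treat two cases at once, we let $w$
stand for either $u$ or $(u,v)$, and $\calA$ for its alphabet, $\calX$ or
$\calX\times\calY$.

Fix $(x^n,y^n)\in\calX^n\times\calY^n$. For $d$ dividing $n$, the
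{\em $d$-blocks} are the segments at positions $id+1,\ldots,id+d$, where
$0\le i<n/d$. The per-symbol average of a function $F$ over these blocks is
\[
\av{F(u,v)}{d}=\frac1n\sum_{i=0}^{n/d-1}F(x_{id+1}^{id+d},y_{id+1}^{id+d}).
\]

\subsection{Background}

Incremental parsing cuts a string, from left to right, into the shortest
non-empty phrases that differ from all earlier phrases. Any remainder counts
as a last phrase. Thus:
\begin{itemize}
\item[(P1)] the phrases other than the last are distinct;
\item[(P2)] deleting the last letter of a phrase leaves $\lambda$ or an earlier
phrase.
\end{itemize}
If $w$ has $c$ phrases, its unnormalized LZ complexity is $C(w)=c\log c$. If
the phrases of $(u,v)$ are $(u(j),v(j))$, $1\le j\le c$, and $N(a)$ is the
number of indices $j$ with $u(j)=a$, the conditional complexity is
\[
C(v|u)=\sum_{a}N(a)\log N(a)=\sum_{j=1}^c\log N(u(j)),
\]
where $a$ runs over the distinct strings among the $u(j)$. Dividing $C$ by the
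length of the string gives the quantity $\rho_{\rm LZ}$ of \cite{M25}. The two
sides of the chain rule are therefore
\[
J_d=\av{C(u,v)}{d}\qquad\mbox{and}\qquad S_d=\av{C(u)+C(v|u)}{d}.
\]

Let $M(d)$ be the largest number of phrases in a string of length $d$ over at
most $\gamma$ letters, and put $\delta(d)=M(d)/d$. For every positive integer
$t$, (P1) allows at most $\gamma^t$ phrases shorter than $t$, so
$M(d)\le\gamma^t+d/t$. Taking $t=\lceil\frac12\log_\gamma d\rceil$ gives the
familiar estimate $\delta(d)=O(1/\log d)$. Our redundancy functions are
\begin{equation}
\label{eps}
\begin{aligned}
\epsilon_1(d)&=\delta(d)\log\gamma+\frac3d
&&=O\Big(\frac1{\log d}\Big),\\
\epsilon_3(d)&=\epsilon_1(d)+\delta(d)\log\frac{e\gamma}{\delta(d)}
&&=O\Big(\frac{\log\log d}{\log d}\Big),\\
\epsilon_2(d,s)=\epsilon_4(d,s)&=\delta(d)\log(4s^2)
&&=O\Big(\frac{\log(2s)}{\log d}\Big),
\end{aligned}
\end{equation}
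with implied constants depending only on $\gamma$. In \cite{M25}, these symbols
denote the vanishing error terms of four coding theorems, and no formulas are
given for them. Section \ref{compare} shows that our proof also applies to
those error terms, however they are chosen.

\section{Bounds on the LZ Complexity of Blocks}
\label{bounds}

\subsection{From Complexities to Distributions}

The first lemma says that $2^{-C}$ can be normalized to a probability
distribution at a small cost per symbol.

\begin{lemma}
\label{kraft}
For every positive integer $d$,
\[
\mbox{\rm(a)}\ \ \sum_{w\in\calA^d}2^{-C(w)}\le2^{d\epsilon_1(d)-2},
\qquad
\mbox{\rm(b)}\ \ \sum_{(u,v)\in\calX^d\times\calY^d}2^{-C(u)-C(v|u)}
\le2^{d\epsilon_3(d)-2}.
\]
\end{lemma}

\noindent{\em Proof of Lemma \ref{kraft}.}
Write $M=M(d)$.

(a) By (P2), at most $(c\gamma)^c$ strings have $c$ phrases, and each
contributes $c^{-c}$. The sum is therefore at most
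$\sum_{c=1}^M\gamma^c\le2\gamma^M=2^{d\epsilon_1(d)-2}$.

(b) Fix $u$ and a division of $u$ into $c\le M$ non-empty pieces
$u(1),\ldots,u(c)$. Consider those $v$ for which the parsing of $(u,v)$ induces
this division. They share the counts $N(\cdot)$, and hence the value
$2^{C(v|u)}=\prod_jN(u(j))$. Put $N(\lambda)=1$, and let $a'$ denote $a$ without
its last letter. By (P2), once $v(1),\ldots,v(j-1)$ are known, there are at most
$\beta N(u(j)')$ possibilities for $v(j)$. By AM--GM, the total of
$2^{-C(v|u)}$ over these $v$ is thus at most
\[
\prod_{j=1}^c\frac{\beta N(u(j)')}{N(u(j))}
\le\bigg(\frac\beta c\sum_{j=1}^c\frac{N(u(j)')}{N(u(j))}\bigg)^c
=\bigg(\frac\beta c\sum_aN(a')\bigg)^c\le\gamma^c,
\]
where $a$ runs over the distinct pieces. The last step uses
$\sum_aN(a')\le\alpha c$. Indeed, the values of $N$ add up to $c+1$, each string
occurs as $a'$ at most $\alpha$ times, and a longest piece never occurs as $a'$.

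There are at most $\sum_{c\le M}\binom dc\le(ed/M)^M$ divisions of $u$, so
\[
\sum_{v\in\calY^d}2^{-C(v|u)}\le\Big(\frac{e\gamma}{\delta(d)}\Big)^M
=2^{d[\epsilon_3(d)-\epsilon_1(d)]}.
\]
Multiply by $2^{-C(u)}$, sum over $u$, and apply (a). \qed

\subsection{From Distributions to Complexities}

The second lemma bounds the average complexity of $k$-blocks by means of a
distribution on $d$-blocks. Neither length needs to divide the other.

\begin{lemma}
\label{ziv}
Let $d$ and $k$ divide $n$.
\begin{itemize}
\item[\rm(a)] For every strictly positive distribution $P$ on $\calA^d$ and
every $s\ge|\calA|^d$,
\[
\av{C(w)}{k}\le\av{-\log P(w)}{d}+\frac1d+\epsilon_2(k,s).
\]
\item[\rm(b)] For every strictly positive conditional distribution $P$ on
$\calY^d$ given $\calX^d$ and every $s\ge\gamma^d$,
\[
\av{C(v|u)}{k}\le\av{-\log P(v|u)}{d}+\frac1d+\epsilon_4(k,s).
\]
\end{itemize}
\end{lemma}

\noindent{\em Proof of Lemma \ref{ziv}.}
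Parse each $k$-block and group its phrases into classes. In (a), all phrases of
the block form one class, and the {\em word} of a phrase is the phrase itself.
In (b), the joint phrases of the block with a common $\calX$-part form a class,
and the word of a phrase is its $\calY$-part. In both cases the left-hand side
equals $\frac1n\sum N\log N$, where the sum is over all classes and $N$ is the
size of the class.

Write each word as $h\,b_1\cdots b_t\,g$, where $b_1,\ldots,b_t$ ($t\ge0$)
occupy the $d$-blocks that lie entirely within the phrase, and $h$ and $g$ are
shorter than $d$. (If $t=0$, fix any such splitting.) Give the phrase the weight
\[
W=\prod_{i=1}^t\frac{P(b_i)}2\quad\mbox{in (a)},\qquad
W=\prod_{i=1}^t\frac{P(b_i|a_i)}2\quad\mbox{in (b)},
\]
where $a_i$ is the block of $x^n$ aligned with $b_i$.

Fix a class, and set aside the last phrase of the $k$-block if it belongs to
this class. By (P1), the remaining words are distinct. Those with given
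$(h,t,g)$ therefore have distinct tuples $(b_1,\ldots,b_t)$. In (b) they also
share $(a_1,\ldots,a_t)$, which is read from the common $\calX$-part after its
first $|h|$ letters. Hence their weights add up to at most $2^{-t}$. There are
fewer than $s$ choices for each of $h$ and $g$, so the whole class has weight
at most $1+s^2\sum_{t\ge0}2^{-t}\le4s^2$. By AM--GM, the product of its weights
is at most $(4s^2/N)^N$, that is,
\[
N\log N\le\sum_{\text{phrases in the class}}(-\log W)+N\log(4s^2).
\]

Now sum over all classes and divide by $n$. There are at most $n\delta(k)$
phrases altogether. Each of the $n/d$ blocks of length $d$ lies within at most
one phrase, and so contributes its positive term $1-\log P$ at most once. \qed

\section{Chain Rule}
\label{chain}

\subsection{Chain Rule Theorem}

As in \cite{M25}, let
\[
\Delta_\ell(s,a)=\frac1\ell
\log\Big\{s^2\Big[1+\log\Big(1+\frac{a^\ell}s\Big)\Big]\Big\}.
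\]
The two inequalities below are those of \cite[Theorem 3]{M25}, with the
redundancy functions (\ref{eps}). The last assertion strengthens them.

\begin{theorem}
\label{main}
Let $k,q,r,m,p$ be positive integers, let $n$ be a common multiple of $k$, $q$
and $r$, and let $(x^n,y^n)\in\calX^n\times\calY^n$.
\begin{enumerate}
\item Upper bound:
\begin{equation}
\label{up}
J_k\le S_q+\epsilon_3(q)+\epsilon_2(k,\gamma^m)
+\Big[\Delta_m(\alpha^q,\alpha)+\Delta_m(\gamma^q,\beta)+\frac1m\Big].
\end{equation}
\item Lower bound:
\begin{equation}
\label{low}
J_k\ge S_r-\epsilon_1(k)-\epsilon_2(r,\alpha^p)-\epsilon_4(r,\gamma^p)
-\Big[\Delta_p(\gamma^k,\gamma)+\frac2p\Big].
\end{equation}
\end{enumerate}
Moreover, the bracketed terms can be deleted from (\ref{up}) if $m\ge q$, and
from (\ref{low}) if $p\ge k$.
\end{theorem}

The best choices are thus $m=q$ and $p=k$. For $k,q,r\ge3$, they give
\[
S_r-O\Big(\frac1{\log k}+\frac k{\log r}\Big)\le J_k\le
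S_q+O\Big(\frac{\log\log q}{\log q}+\frac q{\log k}\Big),
\]
uniformly in the sequences. All error terms are small when $q\gg1$,
$\log k\gg q$ and $\log r\gg k$.

\medskip
\noindent{\em Proof of Theorem \ref{main}.}
For the upper bound with $m\ge q$, let $P$ be the distribution on
$\calX^q\times\calY^q$ proportional to $2^{-C(u)-C(v|u)}$. By Lemma
\ref{kraft}(b),
\[
-\log P(u,v)\le C(u)+C(v|u)+q\epsilon_3(q)-2.
\]
Lemma \ref{ziv}(a) then gives
\[
J_k\le\av{-\log P(u,v)}{q}+\frac1q+\epsilon_2(k,\gamma^m)
\le S_q+\epsilon_3(q)+\epsilon_2(k,\gamma^m).
\]

For the lower bound with $p\ge k$, let $P$ be the distribution on
$\calX^k\times\calY^k$ proportional to $2^{-C(u,v)}$, and factor it as
$P(u)P(v|u)$. By Lemma \ref{kraft}(a),
\[
-\log P(u)-\log P(v|u)\le C(u,v)+k\epsilon_1(k)-2.
\]
Apply Lemma \ref{ziv}(a) to the marginal and Lemma \ref{ziv}(b) to the
conditional distribution, with $(k,r)$ in place of $(d,k)$, and add:
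\begin{align*}
S_r&\le\av{-\log P(u)-\log P(v|u)}{k}+\frac2k
+\epsilon_2(r,\alpha^p)+\epsilon_4(r,\gamma^p)\\
&\le J_k+\epsilon_1(k)+\epsilon_2(r,\alpha^p)+\epsilon_4(r,\gamma^p).
\end{align*}

In the remaining cases, $m<q$ or $p<k$, the corresponding bracket is at least
$2\log\gamma\ge\log\gamma+2$, because
$\Delta_\ell(s,a)\ge\frac2\ell\log s$. Lemma \ref{ziv} with $d=1$ and uniform
distributions gives
\[
J_k\le\log\gamma+1+\epsilon_2(k,\gamma^m),\qquad
S_r\le\log\gamma+2+\epsilon_2(r,\alpha^p)+\epsilon_4(r,\gamma^p).
\]
Since $S_q$, $J_k$, $\epsilon_1$ and $\epsilon_3$ are non-negative, (\ref{up})
and (\ref{low}) follow. \qed

\subsection{Comparison to the Earlier Formulation}
\label{compare}

The proof is now complete. We close with three comments on its relation to
\cite{M25}.

\paragraph{Other choices of the redundancy functions.}
The error terms in \cite{M25}, which we mark with tildes, are non-negative
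functions that vanish as $d\to\infty$ and satisfy, for all strings of length $d$,
\begin{align*}
(c+1)\log[2|\calA|(c+1)]&\le C(w)+d\tilde\epsilon_1(d),&
d\rho_s(w)&\ge C(w)-d\tilde\epsilon_2(d,s),\\
LZ(v|u)&\le C(v|u)+d\tilde\epsilon_3(d),&
d\rho_s(v|u)&\ge C(v|u)-d\tilde\epsilon_4(d,s).
\end{align*}
Here $c$ is the number of phrases of $w$, $LZ(v|u)$ is the length of the
conditional LZ code, and $\rho_s$ is the best compression ratio of an
information lossless encoder with at most $s$ states, without or with side
information. Both lemmas, and hence Theorem \ref{main} with the same proof,
hold for any such functions upon setting
\[
(\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4)=
(\tilde\epsilon_1,\ \tilde\epsilon_2,\ \tilde\epsilon_1+\tilde\epsilon_3,\
\tilde\epsilon_4).
\]
To see this, let $M$ be the largest number of phrases of a string in $\calA^d$.
The first condition gives
$d\tilde\epsilon_1(d)\ge(M+1)\log(2|\calA|)\ge M\log|\calA|+3$, while our count
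bounds the sum in Lemma \ref{kraft}(a) by $2|\calA|^M$. This proves part (a),
and part (b) follows by Kraft's inequality for $LZ(\cdot|u)$. For Lemma
\ref{ziv}, encode the $d$-blocks by a prefix code with lengths
$\lceil-\log P\rceil$. This encoder is information lossless and has at most $s$
states, since it stores only the unfinished $d$-block. Whatever its state at the
start of a $k$-block, it spends at least $k\rho_s$ bits on that block. In total
it spends at most $n\av{-\log P}{d}+n/d$ bits, and the lemma follows.

\paragraph{Why $\epsilon_3$ contains $\epsilon_1$.}
The derivation of the upper bound in \cite{M25} also produces
$\tilde\epsilon_1(q)+\tilde\epsilon_3(q)$, but the first summand is omitted from
its last line and from the statement. It should be read as absorbed in
$\epsilon_3(q)$, as in (\ref{eps}), because this term must pay for $x^n$ as well
as $y^n$. Indeed, $S_1=0$, while Lemma \ref{kraft}(a) shows that for $n=k$ some
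pair has $J_k\ge\log\gamma-\epsilon_1(k)$. Taking $q=1$ in (\ref{up}) and letting
$k\to\infty$ and then $m\to\infty$ forces $\epsilon_3(1)\ge\log(\alpha\beta)$,
although one letter of $\calY$ can be encoded in $\lceil\log\beta\rceil$ bits.

\paragraph{The cost of changing the block length.}
With the functions (\ref{eps}) and with the bracket retained, the terms of
(\ref{up}) that depend on $m$ add up to at least
\[
2\Big(\frac qm+m\delta(k)\Big)\log\gamma\ge4\sqrt{q\delta(k)}\,\log\gamma
\]
for every $m$. Deleting the bracket and taking $m=q$ leaves only
$(2+2q\log\gamma)\delta(k)$. Bypassing the intermediate block length therefore
lowers this part of the redundancy from order $\sqrt{q\delta(k)}$ to order
$q\delta(k)$ in the relevant regime $q\delta(k)\ll1$. The same holds for
(\ref{low}), with $k\delta(r)$ in place of $q\delta(k)$.

\end{document}
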